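# Asymptotic normality in total variation for inverse regression with convolution-type operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint law of the Fourier estimator in a convolution-type inverse regression model on $\mathbb R^d$. The errors are i.i.d., their law dominates a multiple of Lebesgue measure on some interval, and they have $2m-2$ moments, where $m\ge3$ is the first order at which their standardised moments differ from the normal ones. Let $M$ be the number of observations per bandwidth cell. For ordinary smooth kernels, the centred estimator at $D$ points of an interior grid, spaced at a sufficiently large multiple of the bandwidth, is normal up to a total variation error $O(\sqrt{D/M^{m-2}})$. Under a non-degeneracy condition, which is automatic for even $m$, the threshold $D\asymp M^{m-2}$ is sharp, and we determine the distance at the threshold. For the estimator computed from the discrete Fourier transform, the corresponding result holds for the entire function and every kernel with zero-free Fourier transform. There the number of moments cannot be lowered. Given an accurate pilot estimator and further moments, a smoothed residual bootstrap remains consistent beyond the threshold.

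**Keywords:** Bootstrap, Deconvolution, Inverse problems, Phase transition, Total variation.

## 1 Introduction

Consider the model

$$Y_k=g(z_k)+\varepsilon_k,\qquad g=\Psi*\theta,\qquad z_k=\frac{k}{na_n},\qquad k\in I_n=\{-n,\dots,n\}^d. \tag{1}$$

The kernel $\Psi$ is known, the signal $\theta$ is unknown, and the errors are i.i.d. with mean zero and variance $\sigma^2>0$. Bissantz and Birke (2009) proved that for ordinary smooth $\Psi$ the Fourier estimator with bandwidth $h$ is asymptotically normal at a single point, provided that $M=(na_nh)^d\to\infty$. Hildebrandt, Bissantz and Dette (2014) treated additive signals. Birke, Bissantz and Holzmann (2010), for $d=1$, and Proksch, Bissantz and Dette (2015), for general $d$, obtained the limit law of the maximal deviation by strong approximation.

These results concern particular functionals of the reconstruction. We ask when the Gaussian model gives the right distribution for *all* functionals at once, including discontinuous ones such as the number of local maxima on a grid. This calls for a limit theorem in total variation in growing dimension. General Gaussian approximations over rectangles (Chernozhukov, Chetverikov, Kato and Koike, 2026), in Wasserstein distance (Fang, Su, Wang and Wang, 2026) or by coupling (Cattaneo and Yu, 2024; Cattaneo, Masini and Underwood, 2026) use metrics that do not control this distance.

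Under the assumptions of Section 2 we show that, for $D$ grid points, the distance is

$$\operatorname{erf}(\tau_n/\sqrt8)+o(1),\qquad \tau_n^2\asymp D/M^{m-2},$$

subject to the non-degeneracy condition in Theorem 1. Here $m$ is the order of the first cumulant of the errors, beyond the variance, that does not vanish. Joint normality therefore holds exactly when $D=o(M)$ for skewed errors, and exactly when $D=o(M^2)$ for symmetric errors with non-zero excess kurtosis. The stronger conclusion requires more of the errors than the pointwise theorem does, namely a smooth component and $2m-2$ moments. Section 3.1 shows that some smoothness is unavoidable and, for the discrete version of the estimator, that the number of moments is sharp.

The closest earlier result we know is the entropic central limit theorem of Bubeck and Ganguly (2018). For errors with a spectral gap and finite entropy, it yields the sufficiency of $D=o(M)$. In fixed dimension, faster convergence under moment matching is known from Bobkov, Chistyakov and Götze (2013) and Bally and Caramellino (2016). An error-function transition in total variation was found for Wishart matrices by Rácz and Richey (2019). To our knowledge, the thresholds for $m\ge4$, the converse statements and the limit at the threshold are new for the weighted sums considered here.

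Our proof uses the splitting and integration by parts employed by Bally and Caramellino (2016), an expansion of the type in Barbour (1986), and the contraction argument of Nualart and Peccati (2005). The main new step is a dimension-free integration-by-parts bound whose leading constant is small enough for the expansion to be summed to all orders.

Section 2 fixes the estimator and the assumptions. Section 3 contains the limit theorems and confidence regions, and Section 4 treats the bootstrap. The proofs are in the appendix.

## 2 Prerequisites: estimator, notation and assumptions

**Notation.** Put $N=n^d$ and $M=Na_n^dh^d$. Throughout, $0<a_n\le1$, $h\to0$ and $M\to\infty$. We write $\Phi_f(\omega)=\int f(x)e^{i\langle\omega,x\rangle}dx$ and $d_{TV}(X,Y)=\sup_A|P(X\in A)-P(Y\in A)|$. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. The multi-index $\mathbf j$ is fixed and has order $|\mathbf j|$.

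**The estimator.** With $\widehat\Phi_g(\omega)=(Na_n^d)^{-1}\sum_kY_ke^{i\langle\omega,z_k\rangle}$ and a cut-off function $\chi$, the derivative $\theta^{(\mathbf j)}$ is estimated by

$$\hat\theta_n^{(\mathbf j)}(x)=\frac1{(2\pi)^d}\int(-i\omega)^{\mathbf j}e^{-i\langle\omega,x\rangle}\chi(h\omega)\frac{\widehat\Phi_g(\omega)}{\Phi_\Psi(\omega)}\,d\omega=\sum_{k\in I_n}w_k(x)Y_k. \tag{2}$$

Replacing the integral by a sum over the Fourier frequencies $\omega_l=2\pi na_nl/(2n+1)$ gives, for $\mathbf j=0$, the version computed by the fast Fourier transform:

$$\tilde\theta_n(x)=\Big(\frac{na_n}{2n+1}\Big)^d\sum_{l\in\mathbb Z^d}e^{-i\langle\omega_l,x\rangle}\chi(h\omega_l)\frac{\widehat\Phi_g(\omega_l)}{\Phi_\Psi(\omega_l)}. \tag{3}$$

**Further assumptions.** The kernel $\Psi$ is real and integrable, and $\chi$ is real and even.

**Assumption 1.** $\Phi_\Psi$ has no zeros, and $|\omega|^\beta\Phi_\Psi(\omega)\to C_\Psi\ne0$ as $|\omega|\to\infty$, for some $\beta>0$.

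**Assumption 2.** $\chi$ is continuous, vanishes outside $[-1,1]^d$, and equals one on $[-b,b]^d$ for some $b>0$.

**Assumption 3.**

A. There are an interval and a constant $c>0$ such that $P(\varepsilon_k\in A)\ge c\operatorname{Leb}(A)$ for all Borel subsets $A$ of that interval.

B. For some integer $m\ge3$ we have $E|\varepsilon_k|^{2m-2}<\infty$, the moments of $\varepsilon_k/\sigma$ of order less than $m$ are those of $\eta\sim\mathcal N(0,1)$, and $\kappa=E(\varepsilon_k/\sigma)^m-E\eta^m\neq0$.

Part A allows atoms and bounded support. Under Assumptions 1 and 2 the constant $C_\Psi$ is real, and we define the limit kernel

$$K(y)=(2\pi)^{-d}\int\widehat K(\omega)e^{-i\langle\omega,y\rangle}d\omega,\qquad \widehat K(\omega)=(-i\omega)^{\mathbf j}|\omega|^\beta\chi(\omega)/C_\Psi .$$

## 3 Asymptotic normality and confidence regions

### 3.1 Asymptotic normality in total variation

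Fix $\delta\ge2\pi/b$. Let $\mathcal X_n$ be any non-empty subset of

$$\delta h\,\mathbb Z^d\cap\Big[-\frac1{2a_n},\frac1{2a_n}\Big]^d,$$

and let $D$ be its cardinality. Put

$$Z_n=\big(\hat\theta_n^{(\mathbf j)}(x)-E\hat\theta_n^{(\mathbf j)}(x)\big)_{x\in\mathcal X_n},$$

and let $G_n$ be a centred normal vector with the same covariance. Let $P$ be the orthogonal projection of $\mathbb R^{I_n}$ onto the span of the vectors $(w_k(x))_{k\in I_n}$, $x\in\mathcal X_n$, and define

$$\tau_n^2=\frac{\kappa^2}{m!}\sum_{k,l\in I_n}P_{kl}^m .$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) For large $n$, $\;d_{TV}(Z_n,G_n)\le C\sqrt{D/M^{m-2}}$, where $C$ does not depend on $n$ or $\mathcal X_n$.*

*(b) If $\int K^m\ne0$, then $\tau_n^2\asymp D/M^{m-2}$ and*

$$d_{TV}(Z_n,G_n)=\operatorname{erf}(\tau_n/\sqrt8)+o(1).$$

*In particular, the distance tends to $0$ if and only if $D/M^{m-2}\to0$, and to $1$ if and only if $D/M^{m-2}\to\infty$.*

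*The condition $\int K^m\neq0$ holds whenever $m$ is even, and also whenever $\mathbf j=0$ and $\chi\ge0$.*

For $D=1$, part (a) gives the pointwise theorem of Bissantz and Birke in total variation, with rate $M^{-(m-2)/2}$. For the full grid in a fixed cube we have $D\asymp h^{-d}$, and the critical bandwidth is $(na_n)^{-(m-2)/(m-1)}$. The bandwidth $h\asymp(Na_n^d)^{-1/(2s+2\beta+d)}$, which for $\mathbf j=0$ balances a bias of order $h^s$ against the standard deviation, lies on the Gaussian side exactly when

$$s+\beta>\frac d{2(m-2)}.$$

The grid cannot be replaced by an open set. If the analytic function $\sum_kc_kw_k(\cdot)$ vanishes on an open set, it vanishes everywhere. The trigonometric polynomial $\sum_kc_ke^{i\langle\omega,z_k\rangle}$ then vanishes on an open set, so all $c_k$ are zero. Thus the centred estimator (2) on an open set determines every error, and its distance from normality tends to one.

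The estimator (3) has no such obstruction, and it needs no assumption on the decay of $\Phi_\Psi$. Let $\tilde G_n$ be the centred Gaussian process with the covariance of $\tilde\theta_n$.

**Theorem 2.** *Suppose that Assumption 3 holds, that $\Phi_\Psi$ has no zeros, and that $\{\chi\ne0\}=(-1,1)^d$. Then, as random functions on $\mathbb R^d$,*

$$d_{TV}(\tilde\theta_n-E\tilde\theta_n,\tilde G_n)=\operatorname{erf}(\tilde\tau_n/\sqrt8)+o(1),$$

*where*

$$\tilde\tau_n^2=\frac{\kappa^2}{m!}\Big(\frac{2\gamma_m}{\pi^{m-1}\,n^{m-2}(a_nh)^{m-1}}\Big)^d,\qquad \gamma_m=\frac1\pi\int_{\mathbb R}\Big(\frac{\sin u}u\Big)^mdu .$$

*The distance is also $O(\tilde\tau_n)$. It tends to zero if and only if $a_nh\,n^{(m-2)/(m-1)}\to\infty$.*

Here $\gamma_3=3/4$ and $\gamma_4=2/3$. The theorem covers Gaussian and other supersmooth point spread functions.

Some condition like Assumption 3.A is needed, since for discrete errors all these distances equal one. The moment condition is also sharp.

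**Proposition 3.** *Let $m\ge3$ and $r<2m-2$. There are an error law with $E|\varepsilon_k|^r<\infty$, satisfying Assumption 3 except that $E|\varepsilon_k|^{2m-2}=\infty$, and sequences $a_n,h$ for which $\tilde\tau_n\to0$ while the distance in Theorem 2 tends to one.*

Both theorems follow from a result on weighted sums, which applies to any linear estimator and any design.

**Theorem 4.** *Let Assumption 3 hold with $\sigma=1$. Let $v_k\in\mathbb R^D$ be finitely many vectors with $\sum_kv_kv_k^\top=I$ and $|v_k|\le\lambda$. Put*

$$S=\sum_k\varepsilon_kv_k,\qquad Z\sim\mathcal N(0,I),\qquad \Delta=D\lambda^{2(m-2)},\qquad \tau^2=\frac{\kappa^2}{m!}\sum_{k,l}\langle v_k,v_l\rangle^m .$$

*(a) $d_{TV}(S,Z)\le C\sqrt\Delta$, where $C$ depends only on the error law.*

*(b) Along any sequence with $\lambda\to0$ and $\Delta=O(1)$, we have $d_{TV}(S,Z)-\operatorname{erf}(\tau/\sqrt8)\to0$.*

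### 3.2 Asymptotic confidence regions

Below the threshold, regions of any star shape can be calibrated with the Gaussian model. This includes bands, ellipsoids and the balls of any norm. Let $b_{\theta,n}(x)=E\hat\theta_n^{(\mathbf j)}(x)-\theta^{(\mathbf j)}(x)$.

**Corollary 5.** *Let Assumptions 1–3 hold. Suppose that $D=o(M^{m-2})$, that $\hat\sigma/\sigma-1=o_P(D^{-1/2})$, and that the undersmoothing condition*

$$Mh^{2\beta+2|\mathbf j|}\sum_{x\in\mathcal X_n}b_{\theta,n}(x)^2\to0$$

*holds. Then, uniformly over Borel sets $R\subset\mathbb R^{\mathcal X_n}$ that are star-shaped about the origin,*

$$P\Big(\hat\sigma^{-1}\big(\hat\theta_n^{(\mathbf j)}(x)-\theta^{(\mathbf j)}(x)\big)_{x\in\mathcal X_n}\in R\Big)-P(G_n/\sigma\in R)\to0 .$$

The law of $G_n/\sigma$ is known. Since $D=O(N/M)=o(N)$, any $\sqrt N$-consistent $\hat\sigma$ may be used.

## 4 The bootstrap

The ordinary residual bootstrap has a discrete law, so we smooth it. Given a pilot estimator $\hat g$, let $\tilde\varepsilon_k$ be the centred residuals obtained from $Y_k-\hat g(z_k)$. Draw each $\varepsilon_k^*$ independently as a randomly chosen $\tilde\varepsilon_l$ plus an independent uniform variable on $[-\rho_n,\rho_n]$. Compute (2) from $Y_k^*=\hat g(z_k)+\varepsilon_k^*$, and let $Z_n^*$ be its restriction to $\mathcal X_n$, centred at its conditional expectation.

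**Theorem 6.** *Let Assumptions 1, 2 and 3.A hold. Suppose that $E\varepsilon_k^{2J}<\infty$ and $D=o(M^{(J-2)/2})$ for some integer $J\ge3$, and that*

$$\max_{k\in I_n}|\hat g(z_k)-g(z_k)|=o_P(\rho_n),\qquad N\rho_n^2\to\infty,\qquad D\rho_n^2\to0 .$$

*Then the total variation distance between the conditional law of $Z_n^*$ and the law of $Z_n$ tends to zero in probability.*

For example, take skewed errors with all moments, the full grid in a fixed cube, and a pilot error of order $(Na_n^d)^{-c}$ with $1/4<c<1/2$. The theorem then covers $(Na_n^d)^{1/2}\ll D\ll(Na_n^d)^{2c}$. In this range, if $\int K^3\ne0$, the distance to the Gaussian model tends to one.

## 5 Appendix: Proofs

We take $\sigma=1$. We use Schur's inequality for entrywise products of positive semidefinite matrices, $\|A\circ B\|\le\max_kA_{kk}\,\|B\|$.

### 5.1 Two lemmas

Let the $v_k$ be as in Theorem 4. Put $P_{kl}=\langle v_k,v_l\rangle$ and $T_j=\sum_kv_k^{\otimes j}$. The matrix $P$ is a projection of rank $D$ with $|P_{kl}|\le\lambda^2$. Hence, for $j\ge2$,

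$$|T_j|^2=\sum_{k,l}P_{kl}^j\le D\lambda^{2(j-2)},\qquad \sum_k|v_k|^j\le D\lambda^{j-2}. \tag{4}$$

Let $p$ be a translated and rescaled version of the density proportional to $\exp(-1/(1-y^2))\mathbf 1_{\{|y|<1\}}$. For every $i\ge1$, the function $p^{(i)}/p$ has mean zero and finite variance under $p$. Let $\mathcal I=\int(p')^2/p$.

Consider two laws $\mu_0,\mu_1$ on $\mathbb R$ and constants $\alpha\in(0,1)$, $c_*$, $q\ge1$, $J\ge2$ such that

$$\mu_0,\mu_1\ge\alpha\,p(y)\,dy,\qquad \int|y|^Jd(\mu_0+\mu_1)\le c_*,\qquad \lambda^2\le\alpha/4,\qquad D\le\lambda^{-q}. \tag{5}$$

Constants in the two lemmas depend only on $p,\alpha,c_*,q,J$ and on their subscripts.

For $t\in[0,1]$ let $\xi_k$ be i.i.d. with law $\mu_t=(1-t)\mu_0+t\mu_1$. Put $S_t=\sum_k\xi_kv_k$ and $S_t^{(k)}=S_t-\xi_kv_k$. For a Borel function $f_0$ with $|f_0|\le1$, set

$$f(x)=Ef_0(x+sZ),\qquad s=\lambda^q.$$

All bounds below are uniform in $f_0$ and $t$.

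**Lemma 7.** *Under (5), for every $j\ge1$, every tensor $A$ of order $j$, every $k$ and every $z\in\mathbb R^D$,*

$$\big|E\langle\nabla^jf(S_t^{(k)}+z),A\rangle\big|\le\big(C_0^j\sqrt{j!}+C_j\lambda\big)\,|\operatorname{sym}A| . \tag{6}$$

*The constant $C_0$ does not depend on $j$. The same bound holds at $S_t$, and*

$$|Ef(S_t)-Ef_0(S_t)|\le C\lambda^{q/2}. \tag{7}$$

*Proof.* We may assume that $A$ is symmetric. Write $\xi_l=B_lU_l+(1-B_l)V_l$ with independent variables $B_l\sim\text{Bernoulli}(\alpha)$, $U_l\sim p$ and $V_l$. Put

$$\mathcal E=\{l\ne k:B_l=1\},\qquad \Sigma=\sum_{l\in\mathcal E}v_lv_l^\top.$$

The matrix Chernoff inequality (Tropp, 2012) states the following for independent $D\times D$ matrices $0\preceq X_l\preceq\lambda^2I$ with $\sum_l EX_l=\alpha I$: the smallest eigenvalue of $\sum_l X_l$ is at most $\alpha/2$ with probability at most $De^{-\alpha/(8\lambda^2)}$. Removing the index $k$ lowers this eigenvalue by at most $\lambda^2\le\alpha/4$. So the event $\mathcal G=\{\Sigma\succeq(\alpha/4)I\}$ satisfies

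$$P(\mathcal G^c)\le\lambda^{-q}e^{-\alpha/(8\lambda^2)}.$$

Gaussian integration by parts gives $|\langle\nabla^jf,A\rangle|\le\sqrt{j!}\,s^{-j}|A|$ everywhere. Hence $\mathcal G^c$ contributes at most $C_j\lambda|A|$ to (6).

Now condition on $(B_l,V_l)_l$ and suppose that $\mathcal G$ occurs. Let $Q:\mathbb R^D\to\mathbb R^{\mathcal E}$ have rows $Q_l=\Sigma^{-1}v_l$. Then

$$\sum_{l\in\mathcal E}(Qx)_lv_l=x,\qquad \|Q\|^2\le4/\alpha,\qquad |Q_l|\le4\lambda/\alpha .$$

Put $\tilde A=Q^{\otimes j}A$, and let $\mathbf p$ be the product density of $U=(U_l)_{l\in\mathcal E}$. By the chain rule and $j$ integrations by parts, the conditional expectation in (6) equals $(-1)^jE[f(S_t^{(k)}+z)H]$, where

$$H=\sum_{i\in\mathcal E^j}\tilde A_i\,\frac{\partial_{i_1}\cdots\partial_{i_j}\mathbf p}{\mathbf p}(U).$$

Each summand is a product of independent centred factors, one for each element of the set $\{i_1,\dots,i_j\}$. Summands with different sets are therefore orthogonal.

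The part of $H$ in which all indices are distinct has second moment at most

$$j!\,\mathcal I^j|\tilde A|^2\le j!\,(4\mathcal I/\alpha)^j|A|^2 .$$

Each set arises from at most $j^j$ tuples. By symmetry of $\tilde A$, the remaining part thus has second moment at most

$$C_j\sum_l|\tilde A_{l,l,\cdot}|^2\le C_j\|Q\|^{2(j-2)}\sum_l|Q_l|^2\,|A(Q_l,\cdot)|^2\le C_j\lambda^2|A|^2 .$$

Since $|f|\le1$, this proves (6). The bound at $S_t$ follows by conditioning on $\xi_k$.

On $\mathcal G$, a shift of $S_t$ by $z$ is produced by a shift of $U$ by $Qz$. This changes $\mathbf p$ by at most $\sqrt{\mathcal I}\,|Qz|$ in $L^1$. Taking $z=sZ$, the left side of (7) is at most $Cs\sqrt D+2P(\mathcal G^c)\le C\lambda^{q/2}$. □

Put $\nu_i=\int y^id(\mu_1-\mu_0)$ and

$$\varpi(\lambda)=\int(1+|y|^J)\min(1,\lambda|y|)\,d(\mu_0+\mu_1).$$

This function is bounded. For fixed laws it tends to zero as $\lambda\to0$.

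**Lemma 8.** *Under (5) there are coefficients $c_1(t),\dots,c_J(t)$ with $|c_j(t)|\le C\max_{i\le j}|\nu_i|$ such that, for every tensor $A$ of order $\ell\ge0$,*

$$\Big|\frac d{dt}E\langle\nabla^\ell f(S_t),A\rangle-\sum_{j=1}^Jc_j(t)\,E\langle\nabla^{\ell+j}f(S_t),A\otimes T_j\rangle\Big|\le C_\ell\,|A|\,\varpi(\lambda)\,D\lambda^{J-2}.$$

*If $\nu_i=0$ for all $i<m$, where $m\le J$, then $c_m(t)=\nu_m/m!$.*

*Proof.* Choose the $c_j(t)$ so that the functional

$$\mathcal L(\phi)=\int\phi\,d(\mu_1-\mu_0)-\sum_{j=1}^Jc_j(t)\int\phi^{(j)}d\mu_t$$

vanishes on all polynomials of degree at most $J$. Taking $\phi(y)=y^i$ gives a triangular system with diagonal entries $i!$ and bounded coefficients. This yields the stated properties of the $c_j(t)$.

Put $\phi_k(y)=E\langle\nabla^\ell f(S_t^{(k)}+yv_k),A\rangle$. Differentiating the product measure gives

$$\frac d{dt}E\langle\nabla^\ell f(S_t),A\rangle=\sum_k\int\phi_k\,d(\mu_1-\mu_0).$$

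Moreover,

$$\sum_k\int\phi_k^{(j)}d\mu_t=E\langle\nabla^{\ell+j}f(S_t),A\otimes T_j\rangle .$$

The quantity to be bounded is therefore $|\sum_k\mathcal L(\phi_k)|$.

By (6), $\sup|\phi_k^{(i)}|\le C_\ell|A||v_k|^i$ for $i=J,J+1$. Let $r_k$ be $\phi_k$ minus its Taylor polynomial of degree $J$ at zero. Then

$$|r_k^{(j)}(y)|\le C_\ell|A|\,|v_k|^J\,|y|^{J-j}\min(1,\lambda|y|),\qquad 0\le j\le J.$$

Hence $|\mathcal L(\phi_k)|=|\mathcal L(r_k)|\le C_\ell|A||v_k|^J\varpi(\lambda)$. Summing over $k$ and using (4) completes the proof. □

### 5.2 Proof of Theorem 4

Let $\mu_0$ be standard normal and $\mu_1$ the error law, and take $J=2m-2$ and $q=2m$. Assumption 3 provides $p$, $\alpha$ and $c_*$ as in (5). Part (a) is trivial if $\Delta\ge1$ or $\lambda^2>\alpha/4$. In all other cases, and eventually in part (b), condition (5) holds.

Write $T=T_m$, $c=\kappa/m!$ and

$$u_r(t)=E\langle\nabla^{mr}f(S_t),T^{\otimes r}\rangle,\qquad r\ge0 .$$

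By (4) we have $|T|\le\sqrt\Delta$, $|T_j|\le\lambda\sqrt\Delta$ for $j>m$, and $D\lambda^{J-2}=\Delta$. Lemmas 7 and 8 give

$$|u_r'(t)-c\,u_{r+1}(t)|\le C_r\,\Delta^{r/2}\big(\lambda\sqrt\Delta+\varpi(\lambda)\Delta\big). \tag{8}$$

*Part (a).* By (6), $|u_1|\le C\sqrt\Delta$. So (8) with $r=0$ gives $|u_0(1)-u_0(0)|\le C\sqrt\Delta$. By (7), replacing $f$ with $f_0$ costs at most $C\lambda^m\le C\sqrt\Delta$. Now take the supremum over $f_0$.

*Part (b).* Since $\tau^2=\kappa^2|T|^2/m!$ is bounded, we may pass to a subsequence along which $\tau\to\tau_\infty$.

*Step 1: the Gaussian terms.* Let $I_j(A)$ denote the multiple Wiener–Itô integral of $\operatorname{sym}A$ with respect to $Z$, that is, its pairing with the $j$th Hermite tensor. Thus $EI_j(A)^2=j!\,|\operatorname{sym}A|^2$. Put

$$W_r=c^rI_{mr}(T^{\otimes r}),\qquad W_0=1,\qquad W=W_1,$$

so that $EW^2=\tau^2$.

Let $V_a$ be the matrix with columns $v_k^{\otimes a}$. Then $V_a^\top V_a=P^{\circ a}$, and Schur's inequality gives $\|V_a\|\le\lambda^{a-1}$. For $1\le a<m$, the tensor $T$, viewed as a map from $a$-tensors to $(m-a)$-tensors, equals $V_{m-a}V_a^\top$. Its operator norm is at most $\lambda^{m-2}$. Consequently the contraction of $T$ with itself along $a$ indices satisfies

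$$|T\otimes_aT|\le\lambda^{m-2}|T|\to0,\qquad 1\le a<m. \tag{9}$$

The product formula (Nourdin and Peccati, 2012, Section 2.7), with $A_r=\operatorname{sym}T^{\otimes r}$, reads

$$I_m(T)\,I_{mr}(A_r)=\sum_{a=0}^ma!\binom ma\binom{mr}a I_{m(r+1)-2a}(T\otimes_aA_r).$$

Up to the order of the remaining indices, $T\otimes_aA_r$ is an average over the choices of $a$ of the $mr$ indices of $T^{\otimes r}$.

For $a\ge1$ there are two kinds of choices. If some factor of $T^{\otimes r}$ contributes between $1$ and $m-1$ of the chosen indices, the resulting tensor has norm at most $\lambda^{m-2}|T|^r$, by (9) and the Cauchy–Schwarz inequality. Otherwise $a=m$ and the chosen indices form one whole factor. These choices make up the fraction $r/\binom{mr}m$, and each gives $|T|^2T^{\otimes(r-1)}$. Therefore

$$WW_r=W_{r+1}+r\tau^2W_{r-1}+o(1)\qquad\text{in }L^2 .$$

This is the recursion of the monic Hermite polynomials $H_r(\cdot\,;\tau^2)$ for variance $\tau^2$. On Gaussian polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent, with constants free of the dimension. Induction thus gives

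$$W_r-H_r(W;\tau^2)\to0\qquad\text{in }L^2\text{ for each }r. \tag{10}$$

Since $EW_r=0$ for $r\ge1$, all moments of $W$ converge to those of $W_\infty\sim\mathcal N(0,\tau_\infty^2)$. Hence $W\to W_\infty$ in distribution, and polynomials in $W$ are uniformly integrable. In particular,

$$c^{2r}(mr)!\,|A_r|^2=EW_r^2\to r!\,\tau_\infty^{2r}. \tag{11}$$

*Step 2: summing the expansion.* Fix $R\ge2$. The right side of (8) tends to zero for each $r$. Integrating (8) repeatedly gives, uniformly in $f_0$,

$$\Big|u_0(1)-\sum_{r<R}\frac{c^ru_r(0)}{r!}\Big|\le\frac{|c|^R}{R!}\sup_t|u_R(t)|+o(1).$$

By (6) and (11), the right side is at most

$$\frac{(C_0^m\tau_\infty)^R}{\sqrt{R!}}+o(1). \tag{12}$$

Since $S_0$ is standard normal, Gaussian integration by parts gives

$$c^ru_r(0)=(1+s^2)^{-mr/2}\,E\big[f_0(\sqrt{1+s^2}\,Z)\,W_r\big].$$

As $f_0$ ranges over the Borel functions bounded by one, so does $f_0(\sqrt{1+s^2}\,\cdot)$. By (7), the supremum of $u_0(1)-u_0(0)$ over $f_0$ is $2d_{TV}(S,Z)+o(1)$. Using (10) and Step 1, we obtain

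$$\limsup\Big|2d_{TV}(S,Z)-E\Big|\sum_{r=1}^{R-1}\frac{H_r(W_\infty;\tau_\infty^2)}{r!}\Big|\Big|\le\frac{(C_0^m\tau_\infty)^R}{\sqrt{R!}} .$$

Let $R\to\infty$. The right side vanishes, and the sum converges in $L^2$ to $e^{W_\infty-\tau_\infty^2/2}-1$. The expected absolute value of this variable is twice the total variation distance between $\mathcal N(\tau_\infty,1)$ and $\mathcal N(0,1)$, which is $2\operatorname{erf}(\tau_\infty/\sqrt8)$. □

### 5.3 Proofs of the remaining results

**Proof of Theorem 1.** Let $K_n$ be defined like $K$, but from

$$\widehat K_n(\omega)=h^\beta(-i\omega)^{\mathbf j}\chi(\omega)/\Phi_\Psi(\omega/h).$$

Then $\widehat K_n\to\widehat K$ uniformly. This follows from the limit in Assumption 1 where $|\omega|/h$ is large. Where $|\omega|/h$ is bounded, both functions are $O(h^\beta)$.

Put $\Omega=M^{-1/d}$ and $e_k(x)=M^{-1/2}K_n(x/h-\Omega k)$. Then

$$w_k(x)=M^{-1/2}h^{-\beta-|\mathbf j|}e_k(x). \tag{13}$$

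Let $\Gamma$ be the matrix with entries $\sum_{k\in I_n}e_k(x)e_k(x')$, for $x,x'\in\mathcal X_n$.

*Step 1: $\Gamma$ is well conditioned.* Let $F$ have a bounded transform $\widehat F$ supported in $[-1,1]^d$. For real coefficients $\mathbf c=(c_l)$ indexed by $\{l:\delta hl\in\mathcal X_n\}$, put $F_{\mathbf c}(y)=\sum_lc_lF(\delta l-y)$. Once $\Omega<\pi$, the sampling theorem and Parseval's identity give

$$\Omega^d\sum_{k\in\mathbb Z^d}|F_{\mathbf c}(\Omega k)|^2=\int|F_{\mathbf c}|^2=\frac1{(2\pi)^d}\int_{(0,2\pi/\delta]^d}\Big|\sum_lc_le^{-i\delta\langle\omega,l\rangle}\Big|^2\sum_{l'\in\mathbb Z^d}\Big|\widehat F\Big(\omega+\frac{2\pi l'}\delta\Big)\Big|^2d\omega. \tag{14}$$

This is at most $C\sup|\widehat F|^2|\mathbf c|^2$.

For $F=K$, the last sum in (14) is continuous and periodic. It is positive because $\widehat K\neq0$ on $(0,b]^d$ and $2\pi/\delta\le b$. By uniform convergence, (14) with $F=K_n$ is at least $c|\mathbf c|^2$ for large $n$.

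Next we show that the indices $k\notin I_n$ contribute $o(1)|\mathbf c|^2$ when $F=K_n$. Given $\epsilon>0$, choose $\widehat F\in C_c^\infty((-1,1)^d)$ with $\sup|\widehat K-\widehat F|\le\epsilon$. By (14), $K_n-F$ contributes at most $C(\epsilon+o(1))^2|\mathbf c|^2$. For the Schwartz function $F$, the Cauchy–Schwarz inequality gives

$$|F_{\mathbf c}(y)|^2\le C_F\sum_lc_l^2\,|F(\delta l-y)|.$$

For $k\notin I_n$ we have $|\delta l-\Omega k|\ge1/(2a_nh)\to\infty$. So $F$ contributes $o(1)|\mathbf c|^2$, which proves the claim.

Thus $cI\preceq\Gamma\preceq CI$ for large $n$, uniformly over the choice of $\mathcal X_n$.

*Step 2: part (a).* Put $v_k=\Gamma^{-1/2}(e_k(x))_{x\in\mathcal X_n}$. Then $\sum_kv_kv_k^\top=I$ and $\langle v_k,v_l\rangle=P_{kl}$. The vector $Z_n$ is an invertible linear image of $\sum_k\varepsilon_kv_k$.

A function with spectrum in $[-1,1]^d$ is bounded by $\pi^{-d/2}$ times its $L^2$ norm. Hence $\sup|(K_n)_{\mathbf c}|\le C|\mathbf c|$ by (14). By duality, $\sum_xe_k(x)^2\le C/M$, and so $|v_k|^2\le C/M$. Theorem 4(a) with $\lambda^2=C/M$ proves (a). In addition, (4) gives $\tau_n^2\le CD/M^{m-2}$.

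*Step 3: the lower bound on $\tau_n$.* Let $y_x$ be the column of $\Gamma^{1/2}$ indexed by $x$, so that $e_k(x)=\langle v_k,y_x\rangle$. The tensors $y_x^{\otimes m}$ have Gram matrix $\Gamma^{\circ m}$, whose norm is bounded by Schur's inequality. Therefore

$$C|T_m|^2\ge\sum_x\langle T_m,y_x^{\otimes m}\rangle^2=\sum_x\Big(\sum_{k\in I_n}e_k(x)^m\Big)^2 .$$

Once $m\Omega<\pi$, the sampling theorem applied to $K_n$ and $K_n^{m-1}$ gives

$$\Omega^d\sum_{k\in\mathbb Z^d}K_n(x/h-\Omega k)^m=\int K_n^m\to\int K^m .$$

The indices outside $I_n$ contribute $o(1)$ uniformly in $x$, by Step 1 and the boundedness of $K_n$. Hence

$$\sum_{k\in I_n}e_k(x)^m=M^{1-m/2}\Big(\int K^m+o(1)\Big).$$

If $\int K^m\ne0$, it follows that $\tau_n^2\ge cD/M^{m-2}$, with $c$ independent of $\mathcal X_n$.

*Step 4: part (b).* Along subsequences on which $D/M^{m-2}$ is bounded, apply Theorem 4(b). Along subsequences on which it tends to infinity, fix $L>0$ and keep only $\lceil LM^{m-2}\rceil$ points of $\mathcal X_n$. Discarding coordinates cannot increase the distance. By Step 3 and the bounded case,

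$$\liminf d_{TV}(Z_n,G_n)\ge\operatorname{erf}(\sqrt{cL/8}).$$

Letting $L\to\infty$ shows that the distance tends to one, as does $\operatorname{erf}(\tau_n/\sqrt8)$.

Finally, $\int K^m>0$ for even $m$. If $\mathbf j=0$ and $\chi\ge0$, then $\widehat K$ has constant sign and is non-zero on $[-b,b]^d\setminus\{0\}$. Its $m$-fold convolution at the origin, which is a positive multiple of $\int K^m$, is then non-zero. □

**Proof of Theorem 2.** Put $n'=2n+1$. The non-zero terms of (3) are those with $|l|_\infty\le L$, for an integer $L\sim1/(\pi a_nh)$. Here $L\to\infty$ and $L/n\to0$.

The function $\tilde\theta_n-E\tilde\theta_n$ is an injective linear image of $P\varepsilon$, where $P$ is now the projection with entries

$$P_{kk'}=n'^{-d}\sum_{|l|_\infty\le L}e^{2\pi i\langle l,k-k'\rangle/n'} .$$

Its rank is $D=(2L+1)^d$, and all its diagonal entries equal $\lambda^2=D/n'^d\to0$. We apply Theorem 4 in an orthonormal basis of its range.

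Once $mL<n'$, orthogonality of the characters gives

$$\sum_{k,k'}P_{kk'}^m=n'^{\,d(2-m)}\,\#\{(l_1,\dots,l_m)\in\{-L,\dots,L\}^m:l_1+\dots+l_m=0\}^d .$$

The number of solutions is

$$\frac1{2\pi}\int_{-\pi}^\pi\Big(\frac{\sin((2L+1)u/2)}{\sin(u/2)}\Big)^mdu\sim\gamma_m(2L+1)^{m-1}.$$

The constant $\gamma_m$ is positive, being the density at zero of a sum of $m$ uniform variables on $[-1/2,1/2]$. Thus $\tau^2\sim\kappa^2\gamma_m^d\Delta/m!\sim\tilde\tau_n^2$.

Theorem 4 now gives the bound $O(\tilde\tau_n)$, and it gives the limit along subsequences on which $\tilde\tau_n$ is bounded. Suppose that $\tilde\tau_n\to\infty$. For any fixed $\tau_0>0$, choose $L'\le L$ of order $n^{(m-2)/(m-1)}$ such that the corresponding value of $\tau$ tends to $\tau_0$. Discarding the frequencies above $L'$ shows that the lower limit of the distance is at least $\operatorname{erf}(\tau_0/\sqrt8)$. Let $\tau_0\to\infty$. □

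**Proof of Proposition 3.** Choose $r'$ with $\max(r,m)<r'<2m-2$. Mix the normal density with a small multiple of a Student density with $r'$ degrees of freedom. Then add a small polynomial on $[-1,1]$ so that the moments of orders $0,\dots,m-1$ are normal and the $m$th is not. The result is a positive density with $P(|\varepsilon_k|>y)\sim cy^{-r'}$.

Choose $\zeta\in(1/(m-1),2/r')$, $a_n=1/\log n$, and $h$ such that $M=N^\zeta$. Then $\tilde\tau_n^2\asymp N/M^{m-1}\to0$.

With $P$ and $\lambda$ from the previous proof, write $(P\varepsilon)_k/\lambda=\lambda\varepsilon_k+R_k$. The variable $R_k$ is centred, independent of $\varepsilon_k$, and has variance at most one.

Let $y_n=(N/\log N)^{1/r'}$. With probability tending to one, $|\varepsilon_k|>y_n$ for some $k$. By Chebyshev's inequality, the expected number of $k$ with both $|\varepsilon_k|>y_n$ and $|R_k|>\log N$ is $O(1/\log N)$. Since $\lambda y_n$ grows at least like a power of $N$, we get $\max_k|(P\varepsilon)_k|/\lambda>\log N$ with probability tending to one. For normal errors this probability tends to zero. □

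**Proof of Corollary 5.** By (13) and the bounds on $\Gamma$, the Mahalanobis norm of the bias vector with respect to the covariance of $G_n$ tends to zero. Together with Theorem 1(a), this shows that $X=(\hat\theta_n^{(\mathbf j)}(x)-\theta^{(\mathbf j)}(x))_{x\in\mathcal X_n}$ satisfies $d_{TV}(X,G_n)\to0$.

Choose $\epsilon_n=o(D^{-1/2})$ such that $|\hat\sigma-1|\le\epsilon_n$ with probability tending to one. On this event, since $R$ is star-shaped,

$$\{X\in(1-\epsilon_n)R\}\subset\{X/\hat\sigma\in R\}\subset\{X\in(1+\epsilon_n)R\}.$$

Pinsker's inequality gives $d_{TV}(G_n/(1\pm\epsilon_n),G_n)\le C\epsilon_n\sqrt D\to0$, and the claim follows. □

**Proof of Theorem 6.** Let $\mu_0$ be the error law and $\mu_1$ the conditional law of $\varepsilon_k^*$. Both have mean zero. The assumptions give $\max_k|\tilde\varepsilon_k-\varepsilon_k|=o_P(\rho_n)$.

Divide the interval in Assumption 3.A into pieces with lengths between $\rho_n/4$ and $\rho_n/2$. By the binomial Chernoff bound, every piece contains at least $cN\rho_n$ of the errors, except with probability $O(\rho_n^{-1}e^{-c'N\rho_n})=o(1)$. So, with probability tending to one, the density of $\mu_1$ is bounded below on that interval by a fixed positive constant. With probability tending to one, its $J$th absolute moment is also bounded by a fixed constant.

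The moments of $\mu_1$ up to order $J$ differ from the empirical moments of the errors by $O_P(\rho_n)$. These in turn differ from the true moments by $O_P(N^{-1/2})$. Hence $\nu_1=0$ and $\max_{i\le J}|\nu_i|=O_P(\rho_n)$.

Take $v_k$ and $\lambda^2=C/M$ from Steps 1 and 2 of the proof of Theorem 1; their construction does not involve the errors. With probability tending to one, (5) holds with $q=J$. Apply Lemma 8 with $\ell=0$ conditionally on the data, and then use (4), (6) and (7). The distance is at most

$$C\Big(\sqrt D\,\max_{i\le J}|\nu_i|+D\lambda^{J-2}+\lambda^{J/2}\Big)=o_P(1).\qquad\square$$
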